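# The Minimax Error of a Private Direction in Every Dimension, Order and Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a point of $\mathbb S^{d-1}$ be released under $(\alpha,\varepsilon)$-Rényi differential privacy at angular sensitivity $\theta$? A recent analysis gives the rate $\theta/\sqrt\varepsilon$, attained by von Mises–Fisher (vMF) noise, with constants that hide $d$ and $\alpha$. We show that the minimax mean angular error is governed by one explicit angle $\phi_\star$, a function of $\alpha$, $\theta$ and $\varepsilon/d$. The ratio of the error to $\phi_\star$ lies between two absolute constants for all $d\ge2$, $\alpha\in[1,\infty]$, $\varepsilon>0$ and $\theta\in(0,\pi]$. It tends to $1$ as $d\to\infty$, uniformly in the other three parameters. The same holds when antipodal points are identified. The upper bound uses noise that is flat on a cap and has a power-law tail, and the lower bound holds for all mechanisms. It follows that vMF noise is within a constant factor of optimal exactly when $\alpha\varepsilon=O(d)$ or the optimal error is itself of constant order.

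## 1 Introduction

Headings and attitudes are points of a sphere, and the usual way to privatize them is to add vMF noise. Anonymous (2026) uses this noise for trajectory release. Theorem 6 of that paper states that its error $\Theta(\theta/\sqrt\varepsilon)$ is minimax up to constants, and its conclusion leaves open a matching bound beyond $\mathbb S^2$ and $\mathbb S^3$. The two-point argument given there matches the upper bound for fixed $d$ and $\alpha$ and for $\theta^2\lesssim\varepsilon\lesssim1$. This suggests a broader question:

> *What is the smallest angular error as a function of all four parameters, and which noise attains it?*

We answer it up to absolute constants in every dimension, and with the exact constant in high dimension. There are four contributions.

1. **We give a mechanism with an explicit Rényi bound.** The power-cap mechanism has a non-asymptotic guarantee at every order, from Kullback–Leibler (KL) privacy to pure privacy (Theorem 1).
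2. **We find the sharp minimax error.** It equals $(1+o(1))\phi_\star$ as $d\to\infty$, however $\alpha$, $\varepsilon$ and $\theta$ vary with $d$ (Theorem 3).
3. **We determine the rate in every dimension.** For $\varepsilon\le d$ it is $\min\{1,\theta\sqrt{\alpha d/\varepsilon},\theta d/\varepsilon\}$, and for $\varepsilon\ge d$ it is $\theta e^{-\varepsilon/d}$ (Corollary 4). In particular, the bound $\Omega(\theta/\sqrt\varepsilon)$ does not extend to large budgets, even on $\mathbb S^2$.
4. **We characterize when vMF noise is rate-optimal** (Corollary 5).

## 2 Related Work

**Directional DP.** Weggenmann & Kerschbaum (2021) introduced the vMF and Purkayastha mechanisms. The vMF Rényi divergence was computed by Kitagawa & Rowley (2022) and used for privacy accounting by Biswas et al. (2025) and Anonymous (2026). The last of these is the closest work to ours. In the pure local model, which is our case $\theta=\pi$, $\alpha=\infty$, Asi et al. (2022) proved that the two-level cap mechanism PrivUnit of Bhowmick et al. (2018) has the least variance among unbiased randomizers. We borrow their rotation averaging, and our flat cap follows PrivUnit.

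**Manifold DP.** Reimherr et al. (2021) analyze Laplace noise on Riemannian manifolds. Chang et al. (2026) derive Rényi guarantees and error upper bounds for heat diffusion from curvature bounds. We restrict to spheres and projective spaces, and optimize over all mechanisms.

**Optimal Euclidean noise.** Each of our three rates has a Euclidean precedent: $d/\varepsilon$ (Hardt & Talwar, 2010), the passage from $\sqrt d$ to $d$ (Steinke & Ullman, 2016), and exponential decay at large budgets (Geng & Viswanath, 2016). Our large-budget mechanism adapts the narrow first step of their staircase. Alghamdi et al. (2022; 2023) and Gilani et al. (2025) optimize noise numerically under KL and Rényi constraints.

**High-dimensional limits.** Dong et al. (2021) combine a central limit theorem with the Cramér–Rao bound to show that Gaussian noise is optimal within a class of additive mechanisms. Wei et al. (2026) prove its asymptotic optimality among all additive mechanisms, for a fixed approximate-DP guarantee with small failure probability. Like them, we apply Jensen's inequality to the noise radius. Our limit is uniform in the privacy parameters, and so includes regimes where Gaussian-type noise loses an unbounded factor.

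## 3 Preliminaries

### 3.1 Differential privacy

A mechanism $\mathcal M$ is a Markov kernel on $\mathbb S^{d-1}$. It is $(\alpha,\varepsilon)$-RDP at sensitivity $\theta$ if $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\varepsilon$ whenever $\angle(x,x')\le\theta$ (Mironov, 2017). Here $D_1$ is the KL divergence, $\alpha=\infty$ is pure DP, and $D_\alpha$ is nondecreasing in $\alpha$ (van Erven & Harremoës, 2014). The minimax error is
$$R=\inf_{\mathcal M}\sup_x\mathbb E\,\angle(\mathcal M(x),x),$$
with the infimum taken over all such mechanisms. We write $R^\pm$ for the same quantity when inputs and outputs are lines $\{\pm x\}$, with the acute angle as distance. For $d=4$ this is the space of attitudes, and the rotation angle is twice that distance.

### 3.2 The privacy profile of an angle

For $0<\phi\le\pi/2$ and $|u|<1$, put
$$h(u)=\frac12\log\frac{1-(\cos\phi\cos\theta-u\sin\phi\sin\theta)_+^2}{\sin^2\phi},\qquad I(u)=-\frac12\log(1-u^2),$$
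$$F(\phi)=F_\alpha(\phi)=\sup_{0\le u<1}\Big\{h(u)-\frac{I(u)}{\alpha-1}\Big\}.\tag{1}$$
For $\alpha=1$ we take $u=0$, and for $\alpha=\infty$ we drop the penalty. By Lemma 6, $F$ is a decreasing bijection from $(0,\pi/2]$ onto $[0,\infty)$. We define
$$\phi_\star(\eta)=F^{-1}(\eta).$$

To interpret (1), consider an output at angle $\phi$ from the input. The variable $u$ is the cosine of its bearing away from a neighboring input. Per dimension, $h(u)$ is the privacy loss at that bearing and $I(u)$ measures how rare the bearing is.

### 3.3 Notation

We set $n=d-1$, $\beta=\alpha-1$, $\eta=\varepsilon/d$ and $\bar\theta=\theta\wedge\frac\pi2$. The folded angle is $\hat a=a\wedge(\pi-a)$. The function $V(a)=\log\sin(a\wedge\frac\pi2)$ is concave and nondecreasing, and $\sigma$ is the uniform probability measure on the sphere. All constants in $C$, $c$, $O(\cdot)$ and $\asymp$ are absolute.

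## 4 Method: The Power-Cap Mechanism

The mechanism $\mathcal C_{\phi,m}$ has density proportional to $e^{-mV(a\vee\phi)}$ with respect to $\sigma$, where $a$ is the angle to the input. The density has three parts.

- **Cap** ($a\le\phi$): it is constant.
- **Tail** ($\phi\le a\le\pi/2$): it decays like $\sin^{-m}a$. We take $m$ slightly above $d$, so that the decay just outweighs the growth of volume.
- **Far hemisphere** ($a\ge\pi/2$): it is constant again.

**Algorithm 1** Power-cap release

**Input:** direction $x$, parameters $\alpha,\varepsilon,\theta$, exponent $m\ge n\ge4$
1. Set $K=(1+n^{-1/2})\,m^2/(n-3)$ and $\phi=\phi_\star(\varepsilon/K)$.
2. Draw $a\in[0,\pi]$ with density proportional to $e^{-mV(a\vee\phi)}\sin^{n-1}a$.
3. Draw a uniform unit vector $\xi\perp x$ and **return** $x\cos a+\xi\sin a$.

At large budgets we add a narrow spike on top of the cap. In low dimension we run the algorithm on a larger sphere and project. Both variants are specified in Appendix A.3.

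## 5 Privacy Analysis

### 5.1 An explicit Rényi bound

**Theorem 1 (Privacy of the power cap).** *Let $m\ge n\ge4$ and $0<\phi\le\pi/2$. For every $\alpha\in[1,\infty]$ and $\theta\in(0,\pi]$, the mechanism $\mathcal C_{\phi,m}$ is $(\alpha,KF(\phi))$-RDP at sensitivity $\theta$, where $K=(1+n^{-1/2})m^2/(n-3)$.*

*Proof sketch.* By reflection symmetry, the divergence depends only on the positive part of the privacy loss. A tangent line to $h$ bounds that part, and the moment generating function of the bearing then produces (1). See Appendix A.1. □

**Proposition 2 (Angular error).** *If $m=n-1+k$ with $64\le k\le n-1$, the mean angular error of $\mathcal C_{\phi,m}$ is at most $(1+C/\sqrt k)\phi$.*

The proof is in Appendix A.2.

### 5.2 Optimality and matching lower bound

**Theorem 3 (Sharp minimax error).** *For all $d\ge2$, $\alpha\in[1,\infty]$, $\varepsilon>0$ and $\theta\in(0,\pi]$,*
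$$e^{-Cd^{-1/20}}\,\phi_\star(\varepsilon/d)\ \le\ R^\pm\ \le\ R\ \le\ e^{Cd^{-1/3}\log d}\,\phi_\star(\varepsilon/d).$$

*Proof sketch.* The main case of the upper bound takes $k\approx d^{2/3}$ above. For the lower bound, average the mechanism over rotations. The bearing of the output, seen from the true input, then has a known law, and we use it to test between neighboring inputs. When the privacy loss is large, we condition on the best bearing. When it is small, we tilt the bearing and follow the test along the geodesic between the inputs. In both cases convexity shows that randomizing the error radius does not help. A volume argument covers the largest budgets. See Appendices A.3 and A.4. □

**Corollary 4 (Rates in every dimension).** *Over the same range,*
$$R\asymp R^\pm\asymp\begin{cases}\min\big\{1,\ \theta\sqrt{\alpha d/\varepsilon},\ \theta d/\varepsilon\big\},&\varepsilon\le d,\\[2pt] \theta\,e^{-\varepsilon/d},&\varepsilon\ge d.\end{cases}$$

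### 5.3 When vMF noise is optimal

**Corollary 5 (The cost of vMF noise).** *The best $(\alpha,\varepsilon)$-RDP vMF mechanism has error*
$$R_{\rm vMF}\asymp\min\big\{1,\ \theta\sqrt{\alpha d/\varepsilon},\ \sqrt{\theta d/\varepsilon}\big\}.$$
*Along any sequence of parameters, $R_{\rm vMF}/R$ is bounded if and only if $\min\{\alpha\varepsilon/d,\,1/R\}$ is bounded.*

Both corollaries are proved in Appendix A.5.

## 6 Examples

Since $h$ is nondecreasing, $F_1=h(0)$ and $F_\infty=V(\phi+\theta)-V(\phi)$. For $\theta\ge\pi/2$, $h$ is constant on $[0,1)$. Solving $F(\phi)=\varepsilon/d$ gives Table 1.

Table 1: Closed forms of $\phi_\star$.

| Privacy notion | $\phi_\star(\varepsilon/d)$ |
|---|---|
| $\alpha=1$ | $\arctan\big(\sin\bar\theta/\sqrt{e^{2\varepsilon/d}-1}\big)$ |
| $\alpha=\infty$ and $e^{\varepsilon/d}\cos\theta\ge1$ | $\arctan\big(\sin\theta/(e^{\varepsilon/d}-\cos\theta)\big)$ |
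| $\alpha=\infty$ and $e^{\varepsilon/d}\cos\theta\le1$ | $\arcsin e^{-\varepsilon/d}$ |
| any $\alpha$ and $\theta\ge\pi/2$ | $\arcsin e^{-\varepsilon/d}$ |

The gap to vMF noise already appears for headings on $\mathbb S^2$. At $\alpha=2$ and large $\varepsilon$, the optimal error has order $\theta e^{-\varepsilon/3}$, against $\theta/\sqrt\varepsilon$ for vMF. Under pure DP with $\varepsilon=1$, it has order $\theta$, against $\sqrt\theta$.

## 7 Conclusion

The one-variable maximization (1) determines the cost of privately releasing a direction or a line. It does so up to absolute constants for all parameters, and with constant one as $d\to\infty$. We have not optimized the constants or exponents in Theorem 3, and we do not determine the exact constant at fixed $d$. When $R$ is close to $\pi/2$, the theorem also does not resolve the small advantage $\pi/2-R$ over a random guess.

## References

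W. Alghamdi, S. Asoodeh, F. Calmon, O. Kosut, L. Sankar, F. Wei. Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime. *ISIT*, 2022.

W. Alghamdi, S. Asoodeh, F. Calmon, J. F. Gomez, O. Kosut, L. Sankar. Optimal multidimensional differentially private mechanisms in the large-composition regime. *ISIT*, 2023.

D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.*, 28, 1974.

Anonymous. Protecting direction while hiding position: Scale-invariant DP on the quaternion sphere. Submitted to ICLR 2027, 2026.

H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.

S. Biswas et al. Comparing privacy notions for protection against reconstruction attacks in machine learning. arXiv:2502.04045, 2025.

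H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

X. Chang, Y. Jiang, C. Mostajeran, Q. Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.

J. Dong, W. Su, L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.

Q. Geng, P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory*, 62, 2016.

A. Gilani et al. Optimizing noise distributions for differential privacy. arXiv:2504.14730, 2025.

M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

T. Kitagawa, J. Rowley. von Mises–Fisher distributions and their statistical divergence. arXiv:2202.05192, 2022.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

M. Reimherr, K. Bharath, C. Soto. Differential privacy over Riemannian manifolds. *NeurIPS*, 2021.

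T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 7(2), 2016.

T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 60, 2014.

B. Weggenmann, F. Kerschbaum. Differential privacy for directional data. *CCS*, 2021.

Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. *ICML*, 2026. arXiv:2606.08681.

## A Appendix

The lemmas used below are proved in Appendix B. We first fix coordinates, for $d\ge3$.

Let $x_\vartheta$ be a unit-speed great circle and $y$ a point off it. Put $a_\vartheta=\angle(x_\vartheta,y)$ and $u_\vartheta=\dot a_\vartheta\in(-1,1)$. The function $\cos a_\vartheta=\langle x_\vartheta,y\rangle$ solves $\ddot f=-f$, so
$$a_\vartheta=b(a_0,u_0,\vartheta),\qquad\text{where }\ \cos b(a,u,\vartheta)=\cos a\cos\vartheta-u\sin a\sin\vartheta.$$
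Thus $h(u)=V(b(\phi,u,\theta))-V(\phi)$. Also $|\partial_ab|\le1$, because varying $a$ moves $y$ at unit speed. Define
$$\ell(a,u,\vartheta)=\log\frac{\sin b}{\sin a}=\tfrac12\log\big(1-u^2+(u\cos\vartheta+\cot a\sin\vartheta)^2\big).$$
Differentiating $\cos a_\vartheta$ gives
$$\dot u_\vartheta=(1-u_\vartheta^2)\cot a_\vartheta,\qquad I(u_\vartheta)=I(u_0)+\ell(a_0,u_0,\vartheta),\tag{2}$$
$$\frac{u_\vartheta}{\sqrt{1-u_\vartheta^2}}=\frac{u_0\cos\vartheta+\cot a_0\sin\vartheta}{\sqrt{1-u_0^2}}.\tag{3}$$
The map $y\mapsto-y$ sends $(a_\vartheta,u_\vartheta)$ to $(\pi-a_\vartheta,-u_\vartheta)$.

Let $\nu$ be the law of one coordinate $U$ of a uniform point of $\mathbb S^{n-1}$. It has variance $1/n$ and density $c_ne^{-(n-3)I}$, with $c_n\asymp\sqrt n$. Put $\Lambda(\lambda)=\log\mathbb Ee^{\lambda U}$ and $d\nu_\lambda=e^{\lambda u-\Lambda(\lambda)}d\nu$. Given $\phi$, we always write
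$$t=\cot\phi,\qquad s=t\sin\bar\theta.$$

### A.1 Proof of Theorem 1

Since $F$ is nondecreasing in $\theta$, we may assume that the inputs are $x_0$ and $x_\theta$. We may also assume $0<\beta<\infty$. The endpoint orders follow by taking limits, since $F_\alpha\le\alpha F_1$ and $F_\alpha\le F_\infty$ (Lemma 6).

Write $a=a_0$, $b=a_\theta$ and $U=u_0$. Under $\mathcal C_{\phi,m}(x_0)$ we have $U\sim\nu$, and the privacy loss is $L=m[V(b\vee\phi)-V(a\vee\phi)]$.

**A pointwise bound.** We claim that
$$L\le m\max\{0,\ h(U),\ V(\theta)-V(\phi)\}.\tag{4}$$
Suppose $a\ge\phi$ and $L>0$. Then $b>a$, and $b(\phi,U,\theta)\ge\phi+b-a$. Concavity of $V$ gives $V(b)-V(a)\le V(\phi+b-a)-V(\phi)\le h(U)$.

Suppose instead $a<\phi$. Then
$$\cos b=\frac{\sin(\phi-a)}{\sin\phi}\cos\theta+\frac{\sin a}{\sin\phi}\cos b(\phi,U,\theta),$$
and the coefficients are nonnegative with sum at least $1$. If both cosines on the right are nonnegative, $\cos b$ is at least the smaller one. Otherwise $V$ already takes its maximal value at one of those two angles. In both cases $V(b)\le\max\{V(\theta),V(b(\phi,U,\theta))\}$, which proves (4).

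**A tangent line.** The function $h-I/\beta$ is concave and $h'(0)\ge0$, so the maximum in (1) is attained at a critical point in $[0,1)$. Let $A+Bu$ be the tangent to $h$ there. By Lemma 6(b),
$$h(u)\le A+Bu,\quad A\ge h(0),\quad 0\le B\le h'(0),\quad B^2\le2A,$$
and $F-A=\sup_u\{Bu-I(u)/\beta\}\ge0$. Apply Lemma 9, substitute $u=mw/(n-1)$, and use that $I(u)/u^2$ is increasing. This gives
$$\Lambda(\beta mB)\le\sup_{0\le u<1}\{\beta mBu-(n-1)I(u)\}\le\frac{m^2}{n-1}\,\beta(F-A).\tag{5}$$

**The case $\theta\le\phi$.** Put $A'=mA/(n-3)$ and $X=m(A'+BU)$. By (4), $L\le X_+$.

If $B>0$, the density $p$ of $X$ satisfies $p(-x)\le e^{-x}p(x)$ for $x>0$. To see this, put $z=x/(mB)$ and $z_0=A'/B$. If $z+z_0\ge1$, then $p(-x)=0$. Otherwise, since $I(u)-u^2/2$ increases with $|u|$,
$$\log\frac{p(x)}{p(-x)}=(n-3)\big[I(z+z_0)-I(z-z_0)\big]\ge2(n-3)zz_0=\frac{2Ax}{B^2}\ge x.$$
Pairing $x$ with $-x$ now gives $\mathbb Ee^{\beta X}-1\ge\mathbb E\Psi(X_+)$, where $\Psi$ is the increasing function of Lemma 8(a). This inequality is immediate if $B=0$. Hence
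$$e^{\beta D_\alpha}-1=\mathbb E\Psi(L_+)\le\mathbb Ee^{\beta X}-1.$$
By (5), $D_\alpha\le mA'+\Lambda(\beta mB)/\beta\le m^2F/(n-3)$.

**The case $\theta>\phi$.** We have $V(\theta)-V(\phi)\le\frac12\log(1+s^2)\le A$, so (4) gives $L\le m(A+BU_+)$. Moreover $s\ge\cos\phi\ge\cos\bar\theta$, so $B\le s^2/(1+s^2)\le2A$. For $\lambda\ge0$,
$$\mathbb Ee^{\lambda U_+}\le e^{\Lambda(\lambda)}+\lambda\,\mathbb EU_-\le e^{\Lambda(\lambda)+\lambda/(2\sqrt n)}.$$
Therefore $D_\alpha\le(1+n^{-1/2})mA+\Lambda(\beta mB)/\beta\le KF$. □

### A.2 Proof of Proposition 2

Let $p$ be the density of the error angle, extended by zero beyond $\pi$. On $(\phi,\pi)$,
$$-a\,(\log p)'(a)\ge ka|\cot a|\ge k\,|1-2a/\pi|.$$
Put $z=4/\sqrt k\le\frac12$. Since $|1-e^y|\ge\frac12\min(|y|,1)$, the integral of $|1-e^y|$ over any interval of length $z$ is at least $z^2/8$. Integrating in $\log a$ gives $p(e^za)\le e^{-2}p(a)$ for all $a\ge\phi$.

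The masses of the intervals $[\phi e^{jz},\phi e^{(j+1)z}]$, $j\ge0$, therefore decay with ratio at most $e^{z-2}\le e^{-1}$. Thus
$$\mathbb E(a-\phi)_+\le\phi\sum_{j\ge0}e^{-j}\big(e^{(j+1)z}-1\big)\le Cz\phi.\qquad\square$$

### A.3 Proof of Theorem 3: upper bound

Lemma 7 gives $R^\pm\le R$. The three constructions below cover all parameters.

**The case $d\ge512$, $\eta\le\log d$.** Run Algorithm 1 with $m=n-1+\lceil d^{2/3}\rceil$. It is private by Theorem 1, and $1\le K/d\le1+Cd^{-1/3}$. By Proposition 2 and Lemma 6(d), its error is at most $e^{Cd^{-1/3}(1+\eta)}\phi_\star(\eta)$.

**The case $d<512$, $\eta\le2$.** Embed the input in $\mathbb S^{511}$, run the previous mechanism, project onto $\mathbb R^d$ and normalize. The projection does not increase an angle below $\pi/2$, and it at most doubles a larger one. The error is at most $C\phi_\star(\varepsilon/512)$, which is at most $C\phi_\star(\eta)$ by Lemma 6(d).

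**The case $\eta\ge2$.** Put $\tau=d^{2/d}e^{-\eta}<1/3$. By continuity there is $\rho\in(0,\pi/2)$ with $\sin\rho=\tau\sin\phi$, where $\phi=(\theta+\rho)\wedge\frac\pi2$. Use the density proportional to
$$f(a)=\mathbf 1\{a\le\rho\}+2e^{-\varepsilon}f_0(a),\qquad f_0(a)=\Big(\frac{\sin\phi}{S(a)}\Big)^{d+1},\qquad S(a)=e^{V(a\vee\phi)}.$$

For privacy, let $|a-b|\le\theta$. If $a\le\rho$, then $f_0(b)=1$. Also $f_0(a)/f_0(b)\le2^{d+1}$: either $\phi=\pi/2$ and $f_0\equiv1$, or $\theta\le\phi$ and $V(\phi+\theta)-V(\phi)\le\log2$. Hence $f(a)/f(b)\le e^\varepsilon/2+2^{d+1}\le e^\varepsilon$, and the mechanism is private at every order.

For the error, note that $S(a)\ge\max\{\sin a,\sin\phi,a/\pi\}$. It follows that
$$\int_0^\pi af_0(a)\sin^{n-1}a\,da\le\sin^{n-1}\phi\int_0^\infty a\min\Big\{1,\frac{\pi\sin\phi}a\Big\}^3da\le C\sin^d\phi.$$
The spike has mass $\int_0^\rho\sin^{n-1}a\,da\ge\sin^n\rho/n$. So the error is at most
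$$\rho+Cne^{-\varepsilon}\tau^{-d}\sin\rho\le(1+C/d)\rho.$$
From $\sin\phi\le\sin\bar\theta+\sin\rho$ we get $\sin\rho\le\tau\sin\bar\theta/(1-\tau)$. Lemma 6(c) gives $\tan\phi_\star(\eta)\ge e^{-\eta}\sin\bar\theta$. The error is therefore at most $\exp\big(Ce^{-\eta}+Cd^{-1}\log d\big)\phi_\star(\eta)$. This suffices when $d<512$ or $\eta>\log d$. □

### A.4 Proof of Theorem 3: lower bound

By Lemma 7, it suffices to take an equivariant private mechanism $\mathcal M$ and bound its mean folded error $r=\mathbb E\hat a\in(0,\pi/2]$ from below. Let $d_0$ be a large absolute constant.

**Step 1: a volume bound, for every $d$.** Under $\sigma$, the angle to a fixed point has density $\omega\sin^{n-1}a$, for a normalizer $\omega$. The measure of a cap of radius $\rho$ satisfies $\mathrm{cap}(\rho)\le\omega\rho^n/n$, and $\mathrm{cap}(\bar\theta)\ge\omega\sin^n\bar\theta/n$. The function
$$p(a)=\frac{(n/r)^n}{2\omega\,(n-1)!}\,e^{-n\hat a/r}$$
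has $\sigma$-integral at most $1$.

Fix $x$. Draw $X'$ uniformly from the cap of radius $\bar\theta$ about $x$, and then $Y\sim\mathcal M(X')$. The KL divergence of this pair from an independent pair with $Y\sim\mathcal M(x)$ is at most $\varepsilon$. With $a=\angle(X',Y)$ and $b=\angle(x,Y)$, put
$$e^H=\mathrm{cap}(\bar\theta)\,p(a)\,\hat b/r.$$
For the independent pair $\mathbb Ee^H\le1$, as one sees by integrating over $X'$ first. So $\mathbb EH\le\varepsilon$ for the true pair, by Lemma 8(b).

The true law of $Y$ is at most $\sigma/\mathrm{cap}(\bar\theta)$. Hence $\Pr(\hat b\le\rho)\le2(\rho/\sin\bar\theta)^n$ and $\mathbb E\log\hat b\ge\log\sin\bar\theta-2$. Using $\mathbb E\hat a=r$ and $n!\le e\sqrt n\,(n/e)^n$, we obtain
$$\varepsilon\ge d\log(\sin\bar\theta/r)-\log(2e^3\sqrt n).$$
Lemma 6(c) gives $\phi_\star(\eta)\le\sin\bar\theta/(e^\eta-1)$, and so
$$r\ge(2e^3\sqrt n)^{-1/d}\,(1-e^{-\eta})\,\phi_\star(\eta).$$
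This proves the theorem when $\eta\ge\log d$, and also when $d<d_0$ and $\varepsilon\ge1/4$.

**Step 2: $d<d_0$ and $\varepsilon<1/4$.** We use the chain argument of Anonymous (2026), keeping track of the order. Put $\alpha'=\alpha\wedge\varepsilon^{-1}$. Lemma 8(a) at order $\alpha'$ bounds the KL divergence between neighbors by $2\varepsilon/\alpha'$; this is trivial if $\alpha'=1$. By Pinsker's inequality, their total variation distance is at most $\tau=\sqrt{\varepsilon/\alpha'}\le\frac12$.

Two inputs at angle $\rho=\min\{\lfloor1/(2\tau)\rfloor\theta,\pi/2\}$ thus have outputs within total variation $\frac12$. The folded distances from any point to these inputs sum to at least $\rho$. Hence
$$r\ge\rho/4\ge c\min\{1,\theta\sqrt{\alpha/\varepsilon},\theta/\varepsilon\}\ge c\,\phi_\star(\eta)/d_0,$$
where the last step uses Lemma 6(e).

**Step 3: a reduction.** It remains to treat $d\ge d_0$ and $\eta\le\log d$. Put
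$$\delta=d^{-1/17},\qquad\phi=(1+4\delta)r.$$
If $\phi>\pi/2-\delta$ we are done, since $\phi_\star\le\pi/2$. Otherwise Steps 4 and 5 will show that
$$\eta\ge(1-C\delta)F(\phi).\tag{6}$$
Lemma 6(d) then gives $\phi\ge e^{-C\delta(1+\eta)}\phi_\star(\eta)$. This proves the theorem, because $\delta\log d\le Cd^{-1/20}$.

In both steps $P=\mathcal M(x_0)$, and we apply Lemma 8(b) with a law $\tilde P$ under which $a_0$ keeps its distribution.

**Step 4: proof of (6) when $s>\delta^7$.** Here $F(\phi)\ge\delta^{14}/4$. It is enough to prove (6) up to an additive error $C\log d/(d\delta)$, which is $O(\delta^{15})$. For $\vartheta\le\bar\theta$, take
$$Q=\mathcal M(x_\vartheta),\qquad H=(n-2)I(u_\vartheta)-\log(\pi c_n).$$
Then $\mathbb E_Qe^H=1$, because $u_\vartheta\sim\nu$ under $Q$.

*Suppose $\beta\le\delta$.* Use order $1$, $\tilde P=P$ and $\vartheta=\bar\theta$. By (3), $I(u_\vartheta)\ge\frac12\log(1+z^2)$, where $z=u_0\cos\vartheta+\cot a_0\sin\vartheta$. This function of $z$ has second derivative at least $-1$, and $\operatorname{Var}(z\mid a_0)\le1/n$. By Lemma 10 and Jensen's inequality,
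$$\mathbb EI(u_\vartheta)\ge\mathbb E\,\ell(\hat a_0,0,\bar\theta)-\tfrac1{2n}\ge F_1(r)-\tfrac1{2n}\ge\frac{F(\phi)}{1+\delta}-\tfrac1{2n}.$$
Since $\varepsilon\ge\mathbb EH$, this gives (6).

*Suppose $\beta>\delta$.* In Lemma 6(a), choose a pair that attains at least $(1-\delta)F(\phi)$, and multiply its $u$ by $1-\delta$. The objective is concave in $u$ and nonnegative at $0$. We thus obtain $u\le1-\delta$ and $\vartheta$ such that
$$\psi(a)=\big(\ell(a,u,\vartheta)-I(u)/\beta\big)_+\quad\text{satisfies}\quad\psi(\phi)\ge(1-2\delta)F(\phi).$$
By Lemma 10, $\psi$ is convex on $(0,\pi/2]$. It vanishes at $\pi/2$, so it is nonincreasing. Hence $\mathbb E\psi(\hat a_0)\ge\psi(r)\ge\psi(\phi)$.

Put $w=u$ if $\psi(\hat a_0)>0$, and $w=0$ otherwise. In both cases $\ell(\hat a_0,w,\vartheta)-I(w)/\beta\ge\psi(\hat a_0)$. Given $a_0\le\pi/2$, let $\tilde P$ condition $u_0$ to lie in $[w-1/d,w]$. Given $a_0>\pi/2$, condition $-u_0$ instead.

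This interval has $\nu$-mass at least $c_nd^{-1}e^{-(n-3)(I(w)+I(1/d))}$. On it, the $u$-derivatives of $I$ and $\ell$ are $O(1/\delta)$. Together with (2), these facts give
$$D_1(\tilde P\|P)\le(n-2)\,\mathbb EI(w)+C\log d,$$
$$\tilde{\mathbb E}H\ge(n-2)\,\mathbb E\big[I(w)+\ell(\hat a_0,w,\vartheta)\big]-C/\delta-C\log d.$$
Lemma 8(b) yields $\varepsilon\ge(n-2)\psi(\phi)-C\delta^{-1}\log d$, which gives (6).

**Step 5: proof of (6) when $s\le\delta^7$.** Now $\varepsilon$ may be arbitrarily small, so every error must be relative. Since $t\ge\delta$ and $\cos\phi\ge\delta/2$, we have $\theta=\bar\theta\le2s\tan\phi$. Consequently
$$\theta\le2\delta^6,\qquad\theta\le4\delta^6\phi\le\delta^2r.$$

*The tilt.* Let $u_*$ be the maximizer in the definition of $G(s)$ in Lemma 6(c), with $u_*=0$ if $\beta=0$ and $u_*=1$ if $\beta=\infty$. Put $w=(1-\delta)u_*$ and choose $\lambda\ge0$ with $\Lambda'(\lambda)=w$. Let $v=\mathbb E_{\nu_\lambda}(1-U^2)=1-w^2-\Lambda''(\lambda)$. Lemma 9 gives
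$$v\ge\frac{1-w^2}{1+\delta}\ge\frac\delta2,\qquad\lambda v=(n-1)w,\qquad\lambda\le(1+\delta)nI'(w)\le\frac{2n}\delta.\tag{7}$$
The same bounds hold for every smaller mean $w$. The derivative of $D_1(\nu_\lambda\|\nu)$ with respect to $w$ is $\lambda$, so $D_1(\nu_\lambda\|\nu)\le(1+\delta)nI(w)$.

*The test.* Let $g_\vartheta$ be $(\pi/2-a_\vartheta)/\delta$, clipped to $[-1,1]$. Under $\tilde P$, draw $u_0\sim\nu_{\lambda g_0}$ given $a_0$. Put $\mu=\lambda+ns$ and
$$H_\vartheta=\mu g_\vartheta u_\vartheta-\Lambda(\mu g_\vartheta).$$
The tilt and the test are both invariant under $y\mapsto-y$. For $Q=\mathcal M(x_\theta)$ we have $\mathbb E_Qe^{H_\theta}=1$. Also $D_1(\tilde P\|P)\le D_1(\nu_\lambda\|\nu)$, and the bound on $\Lambda''$ gives
$$\tilde{\mathbb E}H_0-D_1(\tilde P\|P)=-\mathbb E\,D_1(\nu_{\lambda g_0}\|\nu_{\mu g_0})\ge-\frac{(ns)^2}{2(n-3)}.$$
By Lemma 8(b),
$$\varepsilon\ge\tilde{\mathbb E}(H_\theta-H_0)-(1+\delta)n\big(s^2/2+I(w)/\beta\big).\tag{8}$$
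By (2), for almost every $\vartheta$,
$$\dot H_\vartheta=\mu g_\vartheta(1-u_\vartheta^2)\cot a_\vartheta+\mu\dot g_\vartheta\big(u_\vartheta-\Lambda'(\mu g_\vartheta)\big).\tag{9}$$

*The first term of (9).* This term is always nonnegative. Consider the convex function
$$\chi(a)=\cot\min\{(1+2\delta)a+2\delta r,\ \pi/2\},$$
which satisfies $\chi(r)=t$. Suppose $\chi(a_0)>0$. Then $a_0\le\pi/2-2\delta$, so $g_\vartheta=1$ on $[0,\theta]$ and the term integrates to $\mu(u_\theta-u_0)$.

By (3), replacing $a_0$ with $a'=a_0+\delta r$ can only decrease $u_\theta$. Along the path started from $(a',u_0)$ we have $a_\vartheta\le a'+\theta\le\min\{(1+\delta)a',\,a_0+2\delta r\}$. On that path, therefore, $\cot a_\vartheta\ge\chi(a_0)$, and by (2),
$$1-u_\vartheta^2=(1-u_0^2)\frac{\sin^2a'}{\sin^2a_\vartheta}\ge(1-2\delta)(1-u_0^2).$$
So the integral is at least $(1-2\delta)\mu\theta(1-u_0^2)\chi(\hat a_0)$. By symmetry and nonnegativity, this bound holds for every $a_0$. Since $|g_0|=1$ wherever $\chi(\hat a_0)>0$, Jensen's inequality shows that its $\tilde P$-mean is at least $(1-2\delta)\mu\theta tv$.

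*The second term of (9).* We have $|\dot g_\vartheta|\le1/\delta$, and $\dot g_\vartheta=0$ unless $|a_\vartheta-\pi/2|\le\delta$. In that event $|\cot a|\le1$ along the whole path, so $|u_\vartheta-u_0|\le\theta$. Hence
$$|u_\vartheta-\Lambda'(\mu g_\vartheta)|\le|u_0-\Lambda'(\lambda g_0)|+\theta+\frac{ns+\lambda\theta/\delta}{n-3}.$$
The first summand has $\tilde P$-mean at most $(n-3)^{-1/2}$, so the right side has mean $O(\delta^4)$. The second term of (9) thus contributes $O(\mu\theta\delta^3)$. This is $O(\delta)\mu\theta tv$, because $tv\ge\delta^2/2$.

*Combining the terms.* We have $\theta t\ge s$. By (7) and $sw^2\le\delta w$,
$$\mu v=(n-1)w+nsv\ge(1-C\delta)\,n(u_*+s).$$
So (8) becomes
$$\varepsilon/n\ge(1-C\delta)(u_*s+s^2)-(1+\delta)\big(s^2/2+I(u_*)/\beta\big),$$
where $I(u_*)/\beta$ is read as $0$ for $\beta\in\{0,\infty\}$. For the other values of $\beta$ we have $I'(u_*)=\beta s$, and $I(u)\le uI'(u)/2$ gives $I(u_*)/\beta\le u_*s/2$. Hence $G(s)\ge(u_*s+s^2)/2$ in all cases, and every error term is $O(\delta)G(s)$. We conclude that $\varepsilon/n\ge(1-C\delta)G(s)\ge(1-C\delta)F(\phi)$, which proves (6). □

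### A.5 Proofs of Corollaries 4 and 5

Corollary 4 follows from Theorem 3 and Lemma 6(e).

For Corollary 5, let $A_d(\kappa)\le1$ be the mean cosine of the vMF error at concentration $\kappa$. The Bessel ratio bound of Amos (1974) states that $A_d(\kappa)\ge\kappa/(d/2+\sqrt{\kappa^2+d^2/4})$, and this is at least $\kappa/(\kappa+d)$. So the mean error is at most $C\vartheta$, where $\vartheta=\sqrt{d/(\kappa+d)}$. At separation $\vartheta$, the KL divergence is $\kappa A_d(\kappa)(1-\cos\vartheta)\le d$. Corollary 4 then shows that the error is also at least $c\vartheta$.

The vMF divergence at separation $\theta$ (Kitagawa & Rowley, 2022; Anonymous, 2026, Theorem 1) can be written as
$$D_\alpha=\frac1\beta\int_\kappa^{\kappa\gamma}A_d(z)\,dz,\qquad\gamma^2=1+4\alpha\beta\sin^2(\theta/2).$$
Here $(\gamma-1)/\beta=4\alpha\sin^2(\theta/2)/(1+\gamma)\asymp q$, where $q=\min\{\alpha\theta^2,\theta\}$. Thus $D_\alpha\le C\kappa q$ always, and $D_\alpha\ge c\kappa q$ for $\kappa\ge d$. The endpoint orders follow by limits. The largest admissible $\kappa$ therefore satisfies $\kappa+d\asymp\varepsilon/q+d$, which gives the formula for $R_{\rm vMF}$.

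Corollary 4 gives $R\le C\theta/\eta$ in all cases. Hence $R_{\rm vMF}/R\ge c\min\{\alpha\eta,1/R\}^{1/2}$. Conversely, let $T\ge1$. If $1/R\le T$, the ratio is at most $\pi T$. If $\alpha\eta\le T$, then $\eta\le T$, and comparing the two rate formulas bounds the ratio by $C\sqrt T\,e^T$. □

## B Supporting Results

### B.1 The profile

**Lemma 6 (Properties of $F$).** *Let $t=\cot\phi$ and $s=t\sin\bar\theta$.*

*(a) $F(\phi)=\sup\{\ell(\phi,u,\vartheta)-I(u)/\beta:\ 0\le u<1,\ 0\le\vartheta\le\bar\theta\}$. In particular, $F$ is nondecreasing in $\alpha$ and $\theta$.*

*(b) On $(-1,1)$, $h$ is $C^1$, concave and nondecreasing, with $h(0)=\frac12\log(1+s^2)$ and $h'(0)=s\cos\bar\theta/(1+s^2)$. Moreover $h'(0)^2\le2h(0)$ and $F_\alpha\le\alpha F_1$.*

*(c) $\frac12\log(1+s^2)\le F\le\log(1+s)$, and*
$$F\le G(s):=s^2/2+\sup_{0\le u<1}\{us-I(u)/\beta\}\le\alpha s^2/2.$$

*(d) $F$ is a decreasing bijection from $(0,\pi/2]$ onto $[0,\infty)$. For $\lambda\ge1$, $\phi_\star(\eta)\le e^{(\lambda-1)(1+\eta)}\phi_\star(\lambda\eta)$.*

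*(e) $\phi_\star(\eta)\asymp\min\{1,\theta\sqrt{\alpha/\eta},\theta/\eta\}$ for $\eta\le1$, and $\phi_\star(\eta)\asymp\theta e^{-\eta}$ for $\eta\ge1$.*

*Proof.* (a) For $u\ge0$, the function $\vartheta\mapsto\cos b(\phi,u,\vartheta)$ starts nonnegative, is nonincreasing on $[0,\pi/2]$, and is nonpositive on $[\pi/2,\pi]$. So $h(u)=\max_{\vartheta\le\bar\theta}\ell(\phi,u,\vartheta)$.

(b) The argument of the logarithm in $h$ is positive, $C^1$, concave and nondecreasing in $u$. The values at $0$ are direct computations, and $h'(0)^2\le s^2/(1+s^2)\le\log(1+s^2)$. Since $I(u)\ge u^2/2$, we get $F\le h(0)+\beta h'(0)^2/2\le\alpha h(0)$.

(c) For the lower bound, take $u=0$. For the upper bounds, use $e^{2\ell}\le1+2us+s^2$ in (a), together with $I(u)\ge u^2/2$.

(d) By (a), $e^F$ is a supremum of positive multiples of Euclidean norms of affine functions of $t$, so it is convex in $t$. With (c), this makes $e^F-1$ a convex increasing bijection of $[0,\infty)$ in the variable $t$. Its inverse is concave, and so is $\arctan$. Hence
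$$\frac{\phi_\star(\eta)}{\phi_\star(\lambda\eta)}\le\frac{\cot\phi_\star(\lambda\eta)}{\cot\phi_\star(\eta)}\le\frac{e^{\lambda\eta}-1}{e^\eta-1}.$$
Finally, the derivative of $\log(e^x-1)$ is at most $1+1/x$.

(e) Take $\phi=\phi_\star(\eta)$, so that $\tan\phi=\sin\bar\theta/s$. For $\eta\ge1$, (c) gives $s\asymp e^\eta$, and the claim follows.

For $\eta\le1$, (c) gives $\max\{\eta,\sqrt{\eta/\alpha}\}\le s\le e$, which proves the upper bound. For the lower bound we may assume $\phi\le\pi/4$, and it suffices to show that $\eta\ge c\min\{s,\alpha s^2\}$. If $s\ge\frac12$, this follows from (c). Otherwise $\sin\bar\theta\le s<\frac12$, and for $0\le u\le\frac12$,
$$e^{2\ell(\phi,u,\bar\theta)}\ge1+\tfrac34s^2+us,\qquad I(u)\le u^2.$$
Taking $u=\min\{\frac12,\beta s/8\}$ gives $\eta\ge\frac3{16}s^2+\frac18us$, as required. □

### B.2 Symmetrization

**Lemma 7 (Equivariant mechanisms).** *The infimum defining $R$ may be restricted to $O(d)$-equivariant mechanisms. The quantity $R^\pm$ is the infimum of the mean folded error over the same mechanisms, so $R^\pm\le R$. Any such mechanism satisfies $\int\mathcal M(x)\,d\sigma(x)=\sigma$ and $\mathcal M(x)\ll\sigma$. For $d\ge3$, under $\mathcal M(x_\vartheta)$, the variable $u_\vartheta$ has law $\nu$ and is independent of $a_\vartheta$.*

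*Proof.* Replace $\mathcal M(x)$ by $\Gamma^{-1}\mathcal M(\Gamma x)$, with $\Gamma$ Haar-distributed on $O(d)$. This does not increase the worst-case error, folded or not. It preserves privacy because $D_1$ and $e^{\beta D_\alpha}$ are jointly convex; the case $\alpha=\infty$ is immediate.

A mechanism on lines becomes a mechanism on the sphere when its output is given a random sign. Conversely, an equivariant mechanism descends to lines, and neighboring lines have neighboring representatives. This proves the statement about $R^\pm$.

The average of $\mathcal M(x)$ over $x$ is invariant, so it equals $\sigma$. Chaining finite divergences shows that all the laws $\mathcal M(x)$ have the same null sets, and hence $\mathcal M(x)\ll\sigma$. Finally, the output on input $x_\vartheta$ is $x_\vartheta\cos a_\vartheta+\xi\sin a_\vartheta$, where $\xi\perp x_\vartheta$ is a uniform unit vector independent of $a_\vartheta$. Then $u_\vartheta=-\langle\xi,\dot x_\vartheta\rangle$. □

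### B.3 Two facts about Rényi divergence

Part (a) below rests on the usual symmetry of the privacy loss. Part (b) is one direction of the standard variational formula (van Erven & Harremoës, 2014).

**Lemma 8 (Folding and change of measure).** *(a) Let $P,Q$ be equivalent laws exchanged by a reflection. Let $L=\log(dP/dQ)$ and $0<\beta<\infty$, and put $\Psi(x)=(e^{\beta x}-1)(1-e^{-\alpha x})$. Then*
$$e^{\beta D_\alpha(P\|Q)}-1=\mathbb E_P\Psi(L_+)\ge\alpha\beta D_1(P\|Q).$$

*(b) For any laws $P,Q,\tilde P$ with $D_1(\tilde P\|P)<\infty$, and any $H$ with $\mathbb E_Qe^H\le1$,*
$$D_\alpha(P\|Q)\ge\mathbb E_{\tilde P}H-(1+1/\beta)D_1(\tilde P\|P).$$
*For $\beta=0$, take $\tilde P=P$ and omit the last term.*

*Proof.* (a) The reflection gives $\mathbb E_P[f(L);L<0]=\mathbb E_P[e^{-L}f(-L);L>0]$. Taking $f(x)=e^{\beta x}-1$ proves the identity. Taking $f(x)=x$ gives $D_1=\mathbb E_P[L_+(1-e^{-L_+})]$. For $x\ge0$,
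$$\Psi(x)=4e^{-x/2}\sinh(\beta x/2)\sinh(\alpha x/2)\ge\alpha\beta\,x(1-e^{-x}).$$

(b) Assume $D_\alpha(P\|Q)<\infty$, and let $L=\log(dP/dQ)$. Two applications of the Donsker–Varadhan inequality give
$$\mathbb E_{\tilde P}H\le D_1(\tilde P\|Q)=D_1(\tilde P\|P)+\mathbb E_{\tilde P}L,\qquad\beta\,\mathbb E_{\tilde P}L\le D_1(\tilde P\|P)+\beta D_\alpha(P\|Q).$$
For $\beta=\infty$, replace the second inequality by $L\le D_\infty(P\|Q)$. □

### B.4 Tilting the bearing

**Lemma 9 (Tilted moments).** *For $n\ge4$ and all $\lambda$, we have $(n-1)\Lambda'(\lambda)=\lambda\,\mathbb E_{\nu_\lambda}(1-U^2)$ and $\Lambda''(\lambda)\le1/(n-3)$. For $\lambda\ge0$,*
$$\Lambda(\lambda)\le\sup_{0\le u<1}\{\lambda u-(n-1)I(u)\}.$$

*Proof.* For the identity, integrate the derivative of $(1-u^2)^{(n-1)/2}e^{\lambda u}$ over $[-1,1]$. By Brascamp & Lieb (1976), a density $e^{-W}$ on an interval with $W''\ge k>0$ has variance at most $1/k$. Here $W''=(n-3)I''\ge n-3$.

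Put $w=\Lambda'(\lambda)$. For $\lambda\ge0$, the identity and $\mathbb E_{\nu_\lambda}U^2\ge w^2$ give $\lambda\ge(n-1)I'(w)$. Integrating in $w$ gives $\lambda w-\Lambda(\lambda)\ge(n-1)I(w)$. □

### B.5 Convexity in the error radius

**Lemma 10 (Convexity).** *For $|u|<1$ and any $\vartheta$, the function $a\mapsto\ell(a,u,\vartheta)_+$ is convex on $(0,\pi)$.*

*Proof.* Primes denote derivatives in $a$. From $(\cos b)''=-\cos b$ we get $b''=(1-b'^2)\cot b$. Since $|b'|\le1$,
$$\ell''=\csc^2a-b'^2\csc^2b+(1-b'^2)\cot^2b\ge\csc^2a-\csc^2b.$$
The right side is nonnegative wherever $\ell\ge0$. A continuous nonnegative function that is locally convex wherever it is positive is convex. □
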